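# Monotone Functions of Several Variables: Lower Bounds for the MLE and the Likelihood Ratio Statistic at a Point

Claude

*Autonomous unpublished manuscript*

Suppose that a distribution function on $\mathbb R^d$, $d\ge2$, has a continuous density with fixed positive upper and lower bounds on a cube. It is observed on a strictly interior cube, either in Gaussian white noise of level $n^{-1/2}$ or through $n$ current status observations with design density bounded above and below. We show that, at all points outside a set of arbitrarily small measure, the worst-case error of the maximum likelihood estimator is at least of order $n^{-1/3}(\log n)^{(2d-1)/3}$. A linear estimator, which uses the design density in the second model, does better by a factor $(\log n)^{1/3}$. At the same points the worst-case likelihood ratio statistic for the true value is at least of order $\log n$. At almost every point, this statistic fails to be tight for a Baire-generic density in the class.

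## 1. Introduction

For a monotone function of one variable, likelihood methods work well at any point where the derivative is positive and continuous. The maximum likelihood estimator (MLE) converges at the optimal rate $n^{-1/3}$, and the likelihood ratio statistic has a universal limit $\mathbb D$. Wellner [16] develops both facts in Gaussian white noise, and Banerjee and Wellner [1] prove the second for current status data. The last section of [16] asks about the MLE of a bivariate function with nonnegative rectangle increments, under some constraint giving compactness, and links this question to bivariate interval censoring.

We show that neither univariate fact extends to dimension $d\ge2$. Our constraint is the one supplied by censoring: the unknown function is a distribution function. The true density ranges over the continuous densities with fixed positive bounds on a cube, and the observation window lies in the interior of that cube. For both white noise and current status data we prove the following.

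- Outside a set of points of arbitrarily small measure, the worst-case error of the MLE is at least of order $n^{-1/3}(\log n)^{(2d-1)/3}$, whereas $n^{-1/3}(\log n)^{(2d-2)/3}$ is attainable. For $d=2$ the two rates are $n^{-1/3}\log n$ and $n^{-1/3}(\log n)^{2/3}$.
- At the same points, uniformly valid likelihood ratio intervals need a critical value at least of order $\log n$, and their worst-case length is not of optimal order.
- At almost every point there is a *fixed* continuous positive density for which the likelihood ratio statistic is not tight under the null hypothesis.

Section 2 reviews earlier work. Section 3 describes the models and constructs a kernel and a perturbation. Section 4 derives the lower bounds from four properties of the MLE, which are easy to check in white noise. Section 5 checks them for current status data, and Section 6 lists some open problems.

## 2. Monotone functions of several variables; some earlier results

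For bivariate current status data, Song [13] proved a local minimax lower bound of order $n^{-1/3}$. Groeneboom [10] constructed an estimator with this rate under additional smoothness, and discussed the conjecture that the MLE also has it. Gao and Wellner [9] bounded the Hellinger error of the MLE by $n^{-1/3}(\log n)^{(5d-4)/6}$ and noted that its pointwise behavior was unknown.

Blei, Gao and Li [3] bounded the $L_2$ entropy of distribution functions. Fang, Guntuboyina and Sen [8] obtained the global squared risk bound $n^{-2/3}(\log n)^{(2d-1)/3}$ for least squares on a lattice. For the larger class of coordinatewise monotone functions, pointwise theory has been developed for block estimators [7, 11]. We know of no earlier result on pointwise suboptimality of the MLE, or on divergence of the likelihood ratio statistic, in the models considered here.

Several ideas below are borrowed. Using good behavior at one parameter to force bad behavior at a neighbor goes back to Brown and Low [4]. Cai, Low and Zhao [5] used it to show that global and pointwise optimality can conflict. In our problem the two rates differ only by logarithms, and a second moment argument of that kind would give only a power of $\log\log n$.

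We obtain a power of $\log n$ from the square function inequality of Chang, Wilson and Wolff [6], applied in one coordinate. Such use of the inequality is familiar from work on the small ball problem [2]. Our kernel is a one-sided case of Smolyak's construction [12].

## 3. Estimation at a point: a kernel and a perturbation

### 3.1. The two models

Fix $d\ge2$, the window $Q=[0,1)^d$, a closed cube $\Omega$ containing $[0,1]^d$ in its interior, and a constant $b>|\Omega|$. Let $\mathcal F$ be the set of all distribution functions on $\mathbb R^d$. Let $\mathcal A$ be the set of continuous probability densities $a$ on $\Omega$ with $1/b\le a\le b$. Write $F_a$ for the distribution function of $a$, and $P_a$ for the corresponding law of the data. For $d=2$, the uniform density gives the canonical function $4t_1t_2$ of [16], up to translation and scale.

**Model W.** We observe $dX(t)=F(t)\,dt+n^{-1/2}dW(t)$ for $t\in Q$, where $W$ is a Brownian sheet. Put
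$$\mathbb M_n(F)=\int_QF\,dX-\tfrac12\int_QF^2 .$$

**Model CS.** Let $Y\sim F$ be independent of $T$, where $T$ has a density $\gamma$ on $Q$ with $1/b\le\gamma\le b$. For $k\subset\{1,\dots,d\}$, let $\Gamma_k$ indicate that $\{i:Y_i\le T_i\}=k$, and let $p_k^F(t)=P(\Gamma_k=1\mid T=t)$. Thus $p^F_{\{1,\dots,d\}}=F$. We observe $n$ independent copies of $(T,\Gamma)$, with empirical measure $\mathbb P_n$, and put
$$\mathbb M_n(F)=\mathbb P_n\sum_k\Gamma_k\log p_k^F(T).$$

In either model, $\hat F_n$ is any measurable maximizer of $\mathbb M_n$ over $\mathcal F$. Maximizers exist by weak compactness in Model W, and because the problem is finite-dimensional in Model CS. The likelihood ratio statistic for the hypothesis $F(t)=\theta$ is
$$2\log\lambda_n(t,\theta)=2n\Big\{\mathbb M_n(\hat F_n)-\sup_{F\in\mathcal F:\,F(t)=\theta}\mathbb M_n(F)\Big\}.$$

Throughout,
$$L=\log n,\qquad \delta_n=n^{-1/3}L^{(2d-1)/3},\qquad r_n^2=n^{-2/3}L^{(2d-1)/3},\qquad \epsilon=\frac1{4d}.$$
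Since $d\ge2$, we have $r_n^2\le\delta_n^2/L$ for $n\ge3$.

For $\kappa\in(0,1/2)$, put $Q_\kappa=[\kappa,1-\kappa]^d$ and $Q'=[\kappa/2,1-\kappa/2)^d$. Positive constants $c,C$ depend only on $d,\Omega,b,\kappa$. The norm $\|\cdot\|$ is the Lebesgue $L_2$ norm, taken over $Q$ for distribution functions and orthant probabilities. Multi-indices $j$ lie in $\{0,1,\dots\}^d$, and $|j|$ is the $\ell_1$ norm.

### 3.2. A one-sided kernel

Let $\beta_j$ be the uniform density on $[0,2^{-j}\kappa/2]$. Put $w_0=\beta_0$, $w_j=\beta_j-\beta_{j-1}$ for $j\ge1$, and
$$K(y)=K_m^{(d)}(y)=\sum_{|j|\le m}\prod_{i=1}^dw_{j_i}(y_i).$$
For $t\in Q_\kappa$, the convolution $K*F(t)$ involves only the values of $F$ on $Q'$.

Let $\mathsf E_i$ be the operator that averages a function over the dyadic intervals of length $2^{-i}$ in $[0,1)$. Put $\Delta_0=\mathsf E_0$ and $\Delta_i=\mathsf E_i-\mathsf E_{i-1}$. For $e\in L_2(\mathbb R^d)$ and $t=(t_1,t')\in Q$, define the seminorm $S_t$ by
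$$S_t(e)^2=\sum_{i\ge0}\{\Delta_iv(t_1)\}^2,\qquad v=(K*e)(\cdot,t').$$

**LEMMA 3.1.** *Let $m\ge1$.*

*(i) $K*F\le F$ for all $F\in\mathcal F$. For $a\in\mathcal A$ we have $F_a-K*F_a\le C_12^{-m}m^{d-1}$ on $Q$.*

*(ii) $\|K\|^2\le C2^mm^{d-1}$.*

*(iii) $\int_QS_t(e)^2dt\le C\|e\|^2$ and $\sup_{t\in Q}S_t(e)^2\le C2^mm^{d-2}\|e\|^2$.*

*(iv) If $0<z\le\delta/2$, then*
$$\big|\{t\in Q:\ K*e(t)\le-\delta,\ S_t(e)\le z\}\big|\le\exp\{-\delta^2/(8z^2)\}.$$

**Proof.** (i) The distribution functions of the $\beta_j$ increase to $1\{x>0\}$. Hence the functions $V_j(x)=\int_{-\infty}^xw_j$ are nonnegative and sum to $1\{x>0\}$. Now
$$K*F(t)=\int\sum_{|j|\le m}\prod_iV_{j_i}(t_i-s_i)\,dF(s),$$
and the integrand is at most $1\{s\le t\}$. The integral of $V_j$ over a fixed bounded interval is at most $C2^{-j}$. So for $F_a$ the deficit is at most $C\sum_{|j|>m}2^{-|j|}\le C_12^{-m}m^{d-1}$.

(ii) Let a tilde denote the Fourier transform in the first variable, and put $x=1+|\xi|$. The bounds $|\tilde\beta_j-1|\le C2^{-j}x$ and $|\tilde\beta_j|\le C2^j/x$ give
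$$|\tilde w_j(\xi)|\le C\min(2^{-j}x,\,2^j/x),\qquad j\ge0 .$$
Consequently
$$\sum_j|\tilde w_j(\xi)|\le C,\qquad \chi(\xi):=\sum_{j\le m}2^{-j/2}|\tilde w_j(\xi)|\le C\min(x^{-1/2},\,2^{m/2}/x).\tag{3.1}$$

We prove $\|K_m^{(d)}\|^2\le C2^m(m+1)^{d-1}$ for all $m\ge0$ by induction on $d$. The case $d=1$ holds because $K_m^{(1)}=\beta_m$. Since $\tilde K(\xi,\cdot)=\sum_{j\le m}\tilde w_j(\xi)K^{(d-1)}_{m-j}$, the triangle inequality and the induction hypothesis give
$$\|\tilde K(\xi,\cdot)\|^2\le C2^m(m+1)^{d-2}\chi(\xi)^2.\tag{3.2}$$
By (3.1), $\int\chi^2\le C(m+1)$, which completes the induction.

(iii) By (3.1), the full Fourier transform of $K$ is bounded by $C$. Orthogonality of the $\Delta_i$ therefore gives $\int_QS_t(e)^2dt=\int_Q(K*e)^2\le C\|e\|^2$.

By Cauchy–Schwarz, $(\Delta_0v)^2\le\|v\|^2$, and $\{\Delta_iv(t_1)\}^2\le2^i\|v-v(\cdot+2^{-i})\|^2$ for $i\ge1$. Since $\sum_i2^i\min(1,4^{-i}\xi^2)\le C|\xi|$,
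$$S_t(e)^2\le C\int(1+|\xi|)|\tilde v(\xi)|^2d\xi\le C\int(1+|\xi|)\,\|\tilde K(\xi,\cdot)\|^2\,\|\tilde e(\xi,\cdot)\|^2d\xi .$$
Now use (3.2) and $(1+|\xi|)\chi(\xi)^2\le C$.

(iv) Fix $t'$. The function $v$ is continuous, so $v=\sum_i\Delta_iv$ on $[0,1)$. For $i\ge1$, $\Delta_iv$ takes opposite values on the two halves of each dyadic interval of length $2^{1-i}$. Since $\cosh x\le e^{x^2/2}$, successive conditioning and Fatou's lemma give
$$\int_0^1\exp\Big\{-u\sum_{i\ge1}\Delta_iv-\frac{u^2}2\sum_{i\ge1}(\Delta_iv)^2\Big\}dt_1\le1 .$$
On the set in question, $|\Delta_0v|\le\delta/2$, so $\sum_{i\ge1}\Delta_iv\le-\delta/2$. Take $u=\delta/(2z^2)$ and integrate over $t'$. □

The kernel supplies the estimator with which we compare the MLE. Put $\bar F_n(t)=\int K(t-y)\,dX(y)$ in Model W, and $\bar F_n(t)=\mathbb P_n\{\Gamma_{\{1,\dots,d\}}K(t-T)/\gamma(T)\}$ in Model CS.

**PROPOSITION 3.1.** *If $2^m\asymp(nL^{d-1})^{1/3}$, then in both models*
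$$\sup_{t\in Q_\kappa}\sup_{a\in\mathcal A}\big[E_a\{\bar F_n(t)-F_a(t)\}^2\big]^{1/2}\le Cn^{-1/3}L^{(2d-2)/3}=C\delta_nL^{-1/3}.$$

**Proof.** The mean of $\bar F_n(t)$ is $K*F_a(t)$, and its variance is at most $C\|K\|^2/n$. Apply Lemma 3.1(i) and (ii). □

### 3.3. A perturbation with many shapes

Since $2|j\vee j'|=|j|+|j'|+|j-j'|$, we have
$$\sum_{|j|=q}\ \sum_{|j'|=q'}2^{-|j\vee j'|}\le C2^{-q}(q+1)^{d-1}\qquad\text{if }|q-q'|\le d.\tag{3.3}$$
Write $\partial=\partial_1\cdots\partial_d$.

**LEMMA 3.2.** *Fix $\tau,\eta\in(0,1]$ and put $\delta=\eta\delta_n$. For all large $n$ there is a smooth function $h$, vanishing outside $(-n^{-\epsilon},n^{-\epsilon})^d$, such that*
$$0\le h\le h(0)=4\delta,\qquad|\partial h|\le\tau,\qquad\int h\le n^{-2/3+o(1)},\qquad\|h\|^2\le\frac{C\delta^3}{\tau L^{2d-2}}=\frac{C\eta^3L}{\tau n}.$$

**Proof.** Take a smooth $\psi:\mathbb R\to[0,1]$ that equals 1 on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. With $N_q=\binom{q+d-1}{d-1}$, put
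$$h(x)=\frac{4\delta}{N_q}\sum_{|j|=q}\prod_{i=1}^d\psi(2^{j_i}n^\epsilon x_i).$$
The mixed derivative of the $j$th term vanishes unless $\frac12<2^{j_i}n^\epsilon|x_i|<1$ for every $i$. These sets are disjoint for different $j$, so $|\partial h|\le C_0\delta2^qn^{1/4}/N_q$.

Let $q$ be the largest integer for which this bound is at most $\tau$. Then $2^q=n^{1/12+o(1)}$, $N_q\asymp L^{d-1}$, and
$$B:=2^{-q}n^{-1/4}\le 2C_0\delta/(\tau N_q).$$
Finally, $\int h\le C\delta B$, and (3.3) gives $\|h\|^2\le C\delta^2B/N_q$. □

## 4. The maximum likelihood estimator and the likelihood ratio statistic

### 4.1. Four properties of the MLE

Fix $\kappa,\tau,\eta$, and fix $a_0\in\mathcal A$ with $1/b+\tau\le a_0\le b-\tau$. Write $F_0$ and $P_0$ for $F_{a_0}$ and $P_{a_0}$. For $t\in Q_\kappa$ and large $n$, the density $a^t=a_0-\partial h(\cdot-t)$ belongs to $\mathcal A$. Its distribution function is $F^t=F_0-h(\cdot-t)$. Let $P^t$ be the corresponding law of the data.

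**PROPOSITION 4.1.** *In both models the following hold, uniformly in $t\in Q_\kappa$.*

*(A) Under $P_0$, $\|\hat F_n-F_0\|=O_P(r_n)$.*

*(B) Data from $P_0$ and $P^t$ can be coupled so that, with probability tending to one, the two MLEs satisfy*
$$\|(\hat F^t_n-\hat F^0_n)1_{Q'}\|^2\le C\|h\|^2+1/n .$$

*(C) $E_0(dP^t/dP_0)^2\le\exp(Cn\|h\|^2)$.*

*(D) With $P^t$-probability tending to one,*
$$2\log\lambda_n(t,F^t(t))\ge cn\inf\big\{\|(\hat F_n-F)1_{Q'}\|^2:\ F\in\mathcal F,\ F(t)=F^t(t)\big\}-1 .$$

**Proof for Model W.** Since $\mathcal F$ is convex,
$$\mathbb M_n(\hat F_n)-\mathbb M_n(F)\ge\tfrac12\|\hat F_n-F\|^2,\qquad F\in\mathcal F.\tag{4.1}$$
This gives (D).

For (B), use the same Brownian sheet in both experiments. The two criteria then differ by $\int h(\cdot-t)F$. Adding the two versions of (4.1) gives $\|\hat F^t_n-\hat F^0_n\|^2\le\|h\|\,\|\hat F^t_n-\hat F^0_n\|$.

Part (C) follows from the Cameron–Martin formula.

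For (A), the bound of [3] states that the $L_2$ entropy of the distribution functions on $[0,1]^d$ at radius $u<1/e$ is at most $Cu^{-1}\{\log(1/u)\}^{d-1/2}$. By Dudley's inequality, for small $r$,
$$E\sup_{\|F-F_0\|\le r}\Big|\int(F-F_0)\,dW\Big|\le Cr^{1/2}\{\log(1/r)\}^{(2d-1)/4}.$$
The standard rate theorem [15, Theorem 3.4.1] now gives the rate $r_n$. □

The proof for Model CS is in Section 5.

### 4.2. The lower bound

**THEOREM 4.1.** *Consider either model, with $d\ge2$. Let $a_0\in\mathcal A$ satisfy $1/b<a_0<b$, and let $\tau,\alpha\in(0,1)$. There are $c_0>0$ and $n_0$ with the following property. For each $n\ge n_0$ there is a set $G_n\subset Q$ with $|G_n|\ge1-\alpha$ such that, for every $t\in G_n$, some $a\in\mathcal A$ with $\|a-a_0\|_\infty\le\tau$ satisfies*
$$P_a\Big\{\hat F_n(t)-F_a(t)\ge c_0\,n^{-1/3}(\log n)^{(2d-1)/3}\ \text{ and }\ 2\log\lambda_n(t,F_a(t))\ge c_0\log n\Big\}\ge1-\alpha .$$

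The idea is that, at a typical point, $\hat F_n$ falls $\eta\delta_n$ below $F_0$ with a controlled square function only with probability $n^{-c\eta^2}$. Lowering the truth by a comparable amount changes the measure at a cost of only $n^{C\eta^3}$. For small $\eta$, the MLE therefore cannot follow the truth down.

**Proof.** Decrease $\tau$ so that $1/b+\tau\le a_0\le b-\tau$, and choose $\kappa$ with $|Q\setminus Q_\kappa|\le\alpha/2$. Let $\delta=\eta\delta_n$, where $\eta\in(0,1]$ will be chosen below. No constant introduced before that choice depends on $\eta$, although $n_0$ may.

Let $m$ be the smallest positive integer with $C_12^{-m}m^{d-1}\le\delta$. For large $n$, Lemma 3.1 gives
$$K*F_0\ge F_0-\delta\ \text{ on }Q,\qquad\|K\|^2\le\frac{CL^{2d-2}}\delta,\qquad S_t(g)^2\le\frac{CL^{2d-3}}\delta\|g\|^2 .\tag{4.2}$$
Put $e=(\hat F_n-F_0)1_{Q'}$. We regard $e$ as the same function of the data under every law.

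*Step 1: the square function under $P_0$.* By (A), $\|e\|^2$ is at most a constant times $r_n^2$, except with probability $\alpha^2/8$. Apply the first bound of Lemma 3.1(iii) and Markov's inequality in $t$. This gives a constant $M$ such that, for large $n$,
$$\int_QP_0\{S_t(e)^2>Mr_n^2\}\,dt\le\alpha^2/4.\tag{4.3}$$

*Step 2: the square function under $P^t$.* In the coupling (B), Lemma 3.2 and (4.2) give
$$S_t\big((\hat F^t_n-\hat F^0_n)1_{Q'}\big)^2\le\frac{CL^{2d-3}}{\delta}\cdot\frac{\delta^3}{\tau L^{2d-2}}\le\frac{C\delta_n^2}{\tau L}$$
with probability tending to one. Recall that $S_t$ is a seminorm and that $r_n^2\le\delta_n^2/L$. Hence, with $M'=2M+2C/\tau$ and $z^2=M'\delta_n^2/L$,
$$P^t\{S_t(e)>z\}\le P_0\{S_t(e)^2>Mr_n^2\}+o(1)\tag{4.4}$$
uniformly in $t\in Q_\kappa$.

*Step 3: change of measure.* Let $E_t$ be the event $\{K*e(t)\le-\delta,\ S_t(e)\le z\}$. For large $n$ we have $z\le\delta/2$. Lemma 3.1(iv) holds for every realization of $e$, so
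$$\int_QP_0(E_t)\,dt\le n^{-\eta^2/(8M')}.$$
By (C), Lemma 3.2 and Cauchy–Schwarz,
$$P^t(E_t)\le\{n^{C\eta^3/\tau}P_0(E_t)\}^{1/2}.\tag{4.5}$$
Now fix $\eta$ so small that $C\eta/\tau<1/(8M')$. The integral over $Q_\kappa$ of the right side of (4.5) then tends to zero.

*Step 4: conclusion.* Let $\pi_n(t)$ be the sum of the right sides of (4.4) and (4.5) and the uniform $o(1)$ bound on the failure probability in (D). By (4.3) and Step 3, $\int_{Q_\kappa}\pi_n\le\alpha^2/2$ for large $n$. So $G_n=\{t\in Q_\kappa:\pi_n(t)\le\alpha\}$ has measure at least $1-\alpha$.

Let $t\in G_n$. With $P^t$-probability at least $1-\alpha$, the inequality in (D) holds and $K*e(t)>-\delta$. In that case
$$\hat F_n(t)\ge K*\hat F_n(t)>K*F_0(t)-\delta\ge F_0(t)-2\delta=F^t(t)+2\delta .$$
Moreover, every $F\in\mathcal F$ with $F(t)=F^t(t)$ has $K*F(t)\le F^t(t)$. Hence $K*(\hat F_n-F)(t)\ge2\delta$, and
$$\|(\hat F_n-F)1_{Q'}\|^2\ge4\delta^2/\|K\|^2\ge c\eta^3L/n .$$
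By (D), $2\log\lambda_n(t,F^t(t))\ge c\eta^3L-1$. Take $a=a^t$. □

**COROLLARY 4.1.** *In either model the following hold.*

*(i) For almost every $t\in Q$,*
$$\limsup_{n\to\infty}\ \frac1{(\log n)^{1/3}}\cdot\frac{\sup_{a\in\mathcal A}E_a|\hat F_n(t)-F_a(t)|}{\inf_{U_n}\sup_{a\in\mathcal A}E_a|U_n-F_a(t)|}>0,$$
*where the infimum is over all estimators (with $\gamma$ given, in Model CS).*

*(ii) In the setting of Theorem 4.1, let $n\ge n_0$ and $t\in G_n$. If $x<c_0\log n$, the interval $\{\theta:2\log\lambda_n(t,\theta)\le x\}$ has coverage at most $\alpha$ for some $a\in\mathcal A$.*

*(iii) For the same $n$ and $t$, consider any interval that contains $\hat F_n(t)$ and has coverage at least $1-\alpha'$ throughout $\mathcal A$. For some $a\in\mathcal A$, its length is at least $c_0\delta_n$ with probability at least $1-\alpha-\alpha'$.*

**Proof.** The set of points that lie in infinitely many $G_n$ has measure at least $1-\alpha$, and $\alpha$ is arbitrary. Together with Proposition 3.1 this gives (i). Parts (ii) and (iii) follow directly from the theorem. □

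Part (iii) covers likelihood ratio intervals with any critical value. By Proposition 3.1 and Chebyshev's inequality, there are uniformly valid intervals centered at $\bar F_n(t)$ of length $O(\delta_nL^{-1/3})$.

**Remark.** The bound on the estimation error uses only (A)–(C) and the fact that $\hat F_n\in\mathcal F$. In Model W, property (B) also holds for a maximizer of $\mathbb M_n$ minus a convex penalty. So a nonrandom convex penalty that preserves the global rate $r_n$ cannot remove the pointwise loss.

### 4.3. A fixed density

The density in Theorem 4.1 depends on $n$. The univariate limit theorems concern a fixed function with a continuous positive derivative, so we also give a result for fixed densities.

**THEOREM 4.2.** *Consider either model, with $d\ge2$, and let $u_n\downarrow0$. For almost every $t\in Q$, the densities $a\in\mathcal A$ for which*
$$\limsup_{n\to\infty}P_a\Big\{\hat F_n(t)-F_a(t)>u_n\delta_n\ \text{ and }\ 2\log\lambda_n(t,F_a(t))>u_n\log n\Big\}=1\tag{4.6}$$
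*contain a dense $G_\delta$ subset of $(\mathcal A,\|\cdot\|_\infty)$.*

Taking $u_n=(\log n)^{-1/2}$ shows that, for such densities, the null distributions of $2\log\lambda_n$ are not tight. In particular, they converge neither to $\mathbb D$ nor to any other law.

**Proof.** Choose a countable dense set $\mathcal A_0\subset\mathcal A$ of densities with $1/b<a_0<b$. For $a_0\in\mathcal A_0$ and $i\ge2$, let $G_n(a_0,i)$ be given by Theorem 4.1 with $\tau=\alpha=1/i$. The set $\limsup_nG_n(a_0,i)$ has measure at least $1-1/i$. Hence almost every $t$ has the following property: for each $a_0\in\mathcal A_0$, it lies in $\limsup_nG_n(a_0,i)$ for infinitely many $i$. Fix such a $t$.

Let $O_N$ be the set of $a\in\mathcal A$ for which the probability in (4.6) exceeds $1-1/N$ for some $n\ge N$. Given $a_0\in\mathcal A_0$, take a large $i>N$ as above. Then take a large $n$ with $t\in G_n(a_0,i)$ and $u_n<c_0$. Theorem 4.1 gives a member of $O_N$ within $1/i$ of $a_0$. So $O_N$ is dense.

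For fixed $n$, the law $P_a$ is continuous in $a$ in total variation, and $F_a(t)\in(0,1)$ is continuous in $a$. The function $\theta\mapsto2\log\lambda_n(t,\theta)$ is finite and convex on $(0,1)$, hence continuous there. By Fatou's lemma, the probability in (4.6) is lower semicontinuous in $a$. So $O_N$ is open.

Since $\mathcal A$ is complete, Baire's theorem applies to $\bigcap_NO_N$. □

## 5. Current status data

It remains to prove Proposition 4.1 in Model CS. The global bound of [9] has too many logarithms to give (A). Also, (B) is no longer a contraction property, since the two data sets differ by random changes of label. All probability statements in this section are uniform in $a\in\mathcal A$ and $t\in Q_\kappa$. Write $p_k^a$ for $p_k^{F_a}$. These functions are uniformly Lipschitz, and they are bounded below on $Q$ because the window is interior to $\Omega$.

### 5.1. Two empirical process bounds

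Let $1_s=1\{s\le\cdot\}$. If $g=\int1_s\,d\nu(s)$ on $Q$ for a finite signed measure $\nu$ on $Q$, put $\|g\|_*=|\nu|(Q)$. Since $1_s1_{s'}=1_{s\vee s'}$, these functions form a Banach algebra. The indicator of a box $R=\prod_i[x_i,y_i)$ has norm at most $2^d$. The function $p_k^F1_R$ is a mixture of such indicators, so $\|p_k^F1_R\|_*\le2^d$.

Let $\Pi_m=\sum_{|j|\le m}\Delta_{j_1}\otimes\cdots\otimes\Delta_{j_d}$. This is the orthogonal projection onto the span of $D\le C2^mm^{d-1}$ orthonormal tensor Haar functions $\varphi_1,\dots,\varphi_D$, which satisfy $\sum_l\varphi_l^2\equiv D$. Telescoping over the coordinates gives
$$I-\Pi_m=\sum_{i=1}^d\ \sum_{j_1+\dots+j_{i-1}\le m}\Delta_{j_1}\otimes\cdots\otimes\Delta_{j_{i-1}}\otimes(I-\mathsf E_{m-j_1-\dots-j_{i-1}})\otimes I\otimes\cdots\otimes I .$$

Applied to $1_s$, each term is bounded by 1. It vanishes outside a dyadic box that contains $s$ and has volume between $2^{-m}$ and $2^{d-m}$, and each box arises at most $C$ times. Let $H_s$ be the sum of the indicators of all dyadic boxes containing $s$ with volume in this range. Then, using (3.3),
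$$|1_s-\Pi_m1_s|\le CH_s,\qquad H_s\le Cm^{d-1},\qquad\int H_s^2\le C2^{-m}m^{d-1}.\tag{5.1}$$

Suppose that $n^{1/4}\le2^m\le n^{1-\epsilon/2}$. By Bernstein's inequality, with probability tending to one every dyadic box $R$ with sides at least $2^{-m}$ has $\mathbb P_n(R)\le C(|R|+L/n)$. Expanding $H_s^2$ as a sum of indicators of such boxes, we get on this event
$$\sup_s\mathbb P_nH_s\le\sup_s\mathbb P_nH_s^2\le C2^{-m}L^{d-1}.\tag{5.2}$$

**LEMMA 5.1.** *(i) Let $(T_i,\zeta_i)$ be i.i.d., with $T_i\sim\gamma$, $|\zeta|\le C$, $E(\zeta\mid T)=0$, $E\zeta^2\le v$ and $E(\zeta^2\mid T)\le v'$. Let $n^{1/4}\le2^m\le n^{1-\epsilon/2}$. Then, simultaneously for all $g$ with $\|g\|_*<\infty$,*
$$|\mathbb P_n\zeta g|\le O_P\Big(\sqrt{v2^mL^{d-1}/n}\Big)\|g\|+O_P\Big(\sqrt{v'2^{-m}L^d/n}+L^d/n\Big)\|g\|_* .$$

*(ii) With $P_a$-probability tending to one, for all $k$ and all such $g$,*
$$\|g\|^2\le C\,\mathbb P_n\Gamma_kg^2+\|g\|_\infty\|g\|_*\,n^{-1+2\epsilon/3}.$$

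**Proof.** (i) We have $|\mathbb P_n\zeta\Pi_mg|\le\|g\|\{\sum_l(\mathbb P_n\zeta\varphi_l)^2\}^{1/2}$, and the sum has expectation at most $vD/n$. The remainder is at most
$$\|g\|_*\sup_s|\mathbb P_n\zeta(1_s-\Pi_m1_s)| .$$

Condition on a design that satisfies (5.2). Form the grid generated by the sample coordinates and the multiples of $2^{-m}$. On each cell, the expression inside the modulus is affine in each coordinate of $s$. The supremum is therefore a maximum over at most $(Cn)^d$ limits at corners of cells. Each limit is an average of independent centered variables bounded by $CL^{d-1}$, and has variance at most $Cv'2^{-m}L^{d-1}/n$. Bernstein's inequality and a union bound finish the proof.

(ii) Take the largest $m$ with $2^m\le n^{1-\epsilon/2}$. We use the matrix Chernoff inequality [14]. For a sum of independent positive semidefinite $D\times D$ matrices of norm at most $R$, whose mean has smallest eigenvalue $\mu$, it bounds the probability that the smallest eigenvalue is below $\mu/2$ by $De^{-\mu/(8R)}$.

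Apply this to the $n$ copies of $(\Gamma_k\varphi_l(T)\varphi_{l'}(T))_{l,l'}$, for which $R=D$ and $\mu\ge cn$. With probability tending to one, $\|\Pi_mg\|^2\le C\,\mathbb P_n\Gamma_k(\Pi_mg)^2$ for all $g$. Hence, with $f=g-\Pi_mg$,
$$\|g\|^2\le C\,\mathbb P_n\Gamma_kg^2+C\,\mathbb P_nf^2+\|f\|^2 .$$
The definition of $\Pi_m$ gives $\|f\|_\infty\le CL^d\|g\|_\infty$. By (5.1) and (5.2), both $\int|f|$ and $\mathbb P_n|f|$ are at most $C2^{-m}L^{d-1}\|g\|_*$. Multiplying these bounds proves (ii). □

### 5.2. Proof of Proposition 4.1 for Model CS

Put
$$d_n^2(F,F')=\sum_k\mathbb P_n\Gamma_k(p_k^F-p_k^{F'})^2,\qquad\mathcal L_n=\{F\in\mathcal F:\mathbb M_n(F)\ge\mathbb M_n(F_a)\},$$
where $a$ is the true density.

*Proof of (A).* Let $F\in\mathcal L_n$ and $g_k=p_k^F-p_k^a$. On any bounded part of $(-1,\infty)$ we have $\log(1+x)\le x-cx^2$ for some $c>0$. Since $\sum_kg_k=0$, it follows that
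$$c\,d_n^2(F,F_a)\le\sum_k\mathbb P_n(\Gamma_k/p_k^a-1)g_k .$$
Apply Lemma 5.1(ii) on the left. On the right, apply Lemma 5.1(i) with $2^m\asymp n^{1/3}L^{(2-d)/3}$. This gives
$$\sum_k\|g_k\|^2\le O_P(r_n)\sum_k\|g_k\|+O_P(r_n^2).$$
So $\max_k\|g_k\|=O_P(r_n)$ uniformly over $\mathcal L_n$, which includes (A).

Each $p_k^F$ is monotone in each coordinate, and $p_k^a$ is Lipschitz. If $|g_k|=x$ at a point of $Q'$, then $|g_k|\ge x/2$ on a cube of side $cx$ inside $Q$. Hence $x^{d+2}\le C\|g_k\|^2$. Since $2/\{3(d+2)\}>\epsilon$, with probability tending to one
$$\sup_{F\in\mathcal L_n}\max_k\sup_{Q'}|p_k^F-p_k^a|\le n^{-\epsilon}.\tag{5.3}$$

*Proof of (D).* For $x,y\in(0,1]$ we have $\log\frac{x+y}2\ge\frac12(\log x+\log y)+\frac18(x-y)^2$. Comparing $\hat F_n$ with $(\hat F_n+F)/2$ gives
$$\mathbb M_n(\hat F_n)-\mathbb M_n(F)\ge\tfrac14d_n^2(\hat F_n,F),\qquad F\in\mathcal F.\tag{5.4}$$
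By Lemma 5.1(ii), with probability tending to one, every pair $F,F'$ with $\max_k\sup_{Q'}|p_k^F-p_k^{F'}|\le3n^{-\epsilon}$ satisfies
$$\sum_k\|(p_k^F-p_k^{F'})1_{Q'}\|^2\le C\,d_n^2(F,F')+Cn^{-1-\epsilon/3}.\tag{5.5}$$
The true distribution function satisfies the null hypothesis, so the constrained supremum in $\lambda_n$ may be restricted to $\mathcal L_n$. Now (5.3)–(5.5) give (D).

*Proof of (C).* Write $p^0_k$ and $p^t_k$ for the orthant probabilities of $F_0$ and $F^t$, and abbreviate $h(\cdot-t)$ to $h$. Since $h$ has compact support, all lower-dimensional marginals of $\partial h$ vanish. By inclusion–exclusion, $p_k^t-p_k^0=\pm h$ for every $k$. Therefore
$$E_0(dP^t/dP_0)^2=\Big(1+\sum_k\int h^2\gamma/p_k^0\Big)^n\le\exp(Cn\|h\|^2).$$

*Proof of (B).* Use the same inspection points in both samples. Couple the labels $\Gamma$ (under $P_0$) and $\Gamma'$ (under $P^t$) maximally, so that $P(\Gamma\ne\Gamma'\mid T)\le Ch(T)$. The labels can then differ only when $T$ lies in $U=t+[-n^{-\epsilon},n^{-\epsilon})^d$. For large $n$, the closure of $U$ is contained in $Q'$.

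Work on the event that (5.3) holds for both samples and (5.5) holds for the first. Let $\hat p^0_k$ and $\hat p^t_k$ be the orthant probabilities of the two MLEs. They are bounded below on $U$, and they differ by at most $3n^{-\epsilon}$ on $Q'$. Put
$$\psi_k=(\log\hat p_k^t-\log\hat p_k^0)1_U,\qquad d_n=d_n(\hat F_n^0,\hat F_n^t),$$
where $d_n$ is computed from the labels $\Gamma$. Apply (5.4) to the first sample, and add the inequality which says that $\hat F^t_n$ maximizes the likelihood of the second. This gives
$$\tfrac14d_n^2\le\sum_k\mathbb P_n(\Gamma_k'-\Gamma_k)\psi_k=\sum_k\mathbb P_n\zeta_k\psi_k+\sum_k\mathbb P_n\Gamma_k\frac{p_k^t-p_k^0}{p_k^0}\psi_k,\tag{5.6}$$
where $\zeta_k=\Gamma_k'-\Gamma_k\,p_k^t/p_k^0$.

Since $|\psi_k|\le C|\hat p^t_k-\hat p^0_k|$, the last sum in (5.6) is at most $C(\mathbb P_nh^2)^{1/2}d_n$. By Chebyshev's inequality,
$$\mathbb P_nh^2\le b\|h\|^2+O_P(\|h\|_\infty\|h\|n^{-1/2})=b\|h\|^2+o_P(1/n).$$

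We next show that $\|\psi_k\|_*\le Cn^{-\epsilon}$. Univariate marginals are sums of orthant probabilities. So by (5.3), each MLE gives mass at most $Cn^{-\epsilon}$ to the union of the slabs $\{y:|y_i-t_i|<n^{-\epsilon}\}$. A point $y$ outside these slabs lies in the same orthant for every inspection point in $U$. For either MLE we can thus write
$$\hat p_k1_U=c_k1_U+q_k,\qquad\|q_k\|_*\le Cn^{-\epsilon},\qquad|c_k-p_k^0(t)|\le Cn^{-\epsilon},$$
where $c_k$ is a constant and $q_k$ vanishes off $U$. Expanding $\log(1+q_k/c_k)$ as a power series in the Banach algebra proves the claim.

The variables $\zeta_k$ are bounded, with $E(\zeta_k\mid T)=0$ and $E(\zeta_k^2\mid T)\le Ch(T)$. By Lemma 3.2, we may apply Lemma 5.1(i) with $v=n^{-2/3+o(1)}$, $v'=n^{-1/3+o(1)}$ and $2^m\asymp n^{2/3-\epsilon}$. We obtain
$$|\mathbb P_n\zeta_k\psi_k|\le O_P(n^{-1/2-\epsilon/2+o(1)})\|\psi_k\|+O_P(n^{-1-\epsilon/2+o(1)}).$$
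By (5.5), $\|\psi_k\|\le Cd_n+o(n^{-1/2})$. Substituting these bounds into (5.6) gives
$$d_n^2\le C\|h\|^2+o_P(1/n).$$
One more use of (5.5) proves (B). □

## 6. Some open problems

1. We have proved lower bounds only for the MLE and the likelihood ratio statistic. Are $\delta_n$ and $\log n$ the exact worst-case orders at a point, particularly for $d\ge3$?
2. The proof averages over $t$. Does Theorem 4.1 hold at every interior point?
3. The densities in Theorem 4.2 are only known to be continuous, so the theorem does not decide the conjecture in [10] for smoother distributions. What modulus of continuity, if any, makes $2\log\lambda_n$ tight at a fixed point?
4. In Model CS we kept the inspection window inside the support. Can this restriction be removed?
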